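# On the $C^1$ stationary points of a double-well functional in higher dimensions: a sharp Sobolev threshold for uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gao and Lu's functional $\int\big(\frac14(|\nabla u|^2-1)^2-fu\big)$ on a periodic slab of dimension $n\ge3$, with a continuous load $f=f(x_1)$. Let $\bar u(x_1)$ be a stationary point whose squared slope avoids the values $1/3$ and $1$ inside the slab. We ask whether a different $C^1$ stationary point (modulo constants) can have the same gradient near the boundary. For $0<s<1$ and $1\le p\le3$, we prove that one with gradient locally in $W^{s,p}$ exists if and only if $1/3<\bar u'^2<1$ and $sp<1$. For $f=0$ the gradients we construct are continuous, nonconstant, and locally constant outside a compact set of dimension $n-1$. The construction applies to every smooth nonconvex integrand satisfying an explicit condition on its second and third derivatives, in particular to steady supersonic potential flow of a polytropic gas for $n\geq 3$.

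## 1. Introduction

After a rescaling, the functional considered by Gao and Lu [7] is
$$\int_a^b\Big(\tfrac14(u'^2-1)^2-fu\Big),$$
where $f\in C[a,b]$ has integral zero, a single zero, and $\|f\|_{L^1}<2/(3\sqrt3)$. The equation $u'^3-u'=-\int_a^xf$ then has three $C^1$ solutions up to constants. In the numbering of [7], they satisfy
$$\bar u_3'^2<\tfrac13<\bar u_2'^2<1<\bar u_1'^2\quad\text{on }(a,b).\tag{1}$$

Zălinescu [17] proved that $\bar u_3$ is the only stationary point under the constraint $u'(a)=u'(b)=0$, and that its extremality depends on the norm. He also showed that the radial problem of Lu and Gao [9] behaves in the same way, although [9] announces a "huge difference in higher dimensions". The reason for uniqueness is that a continuous derivative cannot pass from one branch in (1) to another.

This raises two questions. Does continuity of the gradient still determine the stationary point when no symmetry is imposed on $u$? If not, which norm does?

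To state them precisely, set
$$\Omega:=(a,b)\times\mathbb T^{n-1},\qquad H(v):=\tfrac14(|v|^2-1)^2,\qquad A(v):=\nabla H(v)=(|v|^2-1)v,$$
where $\mathbb T:=\mathbb R/\mathbb Z$. Let $f\in C[a,b]$ be arbitrary, regarded as a function of $x_1$. We call $u\in C^1(\overline\Omega)$ a *stationary point* of $I(u):=\int_\Omega(H(\nabla u)-fu)$ if
$$\operatorname{div}A(\nabla u)=-f\quad\text{in }\mathcal D'(\Omega).\tag{2}$$
Fix a stationary point $\bar u=\bar u(x_1)$ such that
$$\bar u'^2\notin\{\tfrac13,1\}\quad\text{on }(a,b).\tag{3}$$
Let $\mathcal S(\bar u)$ be the set of stationary points $u$ with $\nabla u=\nabla\bar u$ near $\partial\Omega$. An element of $\mathcal S(\bar u)$ is *trivial* if $u-\bar u$ is constant.

Our main result is Theorem 7. For $n\ge3$, $0<s<1$ and $1\le p\le3$, it says that

> $\mathcal S(\bar u)$ has a nontrivial element with $\nabla u\in W^{s,p}_{\rm loc}(\Omega)$ if and only if $\frac13<\bar u'^2<1$ on $(a,b)$ and $sp<1$.

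For $p=3$ the threshold is Onsager's exponent $s=1/3$, and the endpoint belongs to the uniqueness range. The condition $sp<1$ is also the one under which $W^{s,p}$ contains functions with a jump across a hyperplane. So on the middle branch, forbidding jumps does not lower the Sobolev regularity needed for uniqueness.

The existence proof is a convex integration. It alternates a uniform reduction of the error, in the manner of Nash [13] and De Lellis and Székelyhidi [6], with a lamination, as in [12], which removes the error outside a thin set. There are two main difficulties. A single smooth wave resonates with its own second harmonic and leaves an error as large as the one it removes. Also, the errors that small waves can remove lie in a proper cone, so the jumps of a laminate cannot simply be mollified.

Section 2 treats uniqueness and Section 3 existence. In Sections 4 and 5 we compare the conclusions with [7, 9, 17] and with earlier results obtained by convex integration.

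## 2. Study of the cases of uniqueness

In this section $n\ge2$. For $u\in\mathcal S(\bar u)$, let $t_0\in(a,b]$ be the largest number such that $\nabla u=\nabla\bar u$ for $x_1\le t_0$. Then $u$ is trivial exactly when $t_0=b$.

**Proposition 1.** *If $\bar u'^2<1/3$ on $(a,b)$, or $\bar u'^2>1$ on $(a,b)$, then every element of $\mathcal S(\bar u)$ is trivial. It is enough here that $f$ be bounded and measurable.*

*Proof.* Suppose $t_0<b$, and normalize $u=\bar u$ for $x_1\le t_0$. We have
$$DA(\nabla\bar u)=\operatorname{diag}(3\bar u'^2-1,\ \bar u'^2-1,\dots,\bar u'^2-1).\tag{4}$$
So in a thin slab around $\{x_1=t_0\}$ both gradients lie in a ball on which $DA$ is definite.

Elliptic regularity gives $u\in C^{1,\alpha}\cap W^{2,2}$ locally in this slab. For $j\ge2$ we have $\operatorname{div}(DA(\nabla u)\nabla\partial_ju)=0$, whence $\partial_ju\in C^{1,\alpha}$. Equation (2) then bounds $\partial_1^2u$. Thus $\nabla u$ is locally Lipschitz, and so is $\nabla\bar u$.

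Consequently $u-\bar u$ solves a homogeneous elliptic equation in divergence form with symmetric Lipschitz coefficients. A solution of such an equation in a connected open set vanishes identically if it vanishes on an open subset [8]. This contradicts the choice of $t_0$. $\square$

The next proof combines the commutator estimate of [3] with the relative energy method [5].

**Proposition 2.** *Let $1/3<\bar u'^2<1$ on $(a,b)$, and let $0<s<1$, $1\le p\le3$, $sp\ge1$. Every $u\in\mathcal S(\bar u)$ with $\nabla u\in W^{s,p}_{\rm loc}(\Omega)$ is trivial.*

*Proof.* Put $v:=\nabla u$, and denote mollification by the subscript $\varepsilon$. From (2),
$$\operatorname{div}\big(v_{\varepsilon,1}A(v)_\varepsilon-H(v_\varepsilon)e_1\big)=-f_\varepsilon v_{\varepsilon,1}+\big(A(v)_\varepsilon-A(v_\varepsilon)\big)\cdot\partial_1v_\varepsilon .$$
By Taylor's formula and Hölder's inequality, the last term is bounded by
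$$\frac{C}{\varepsilon^{n+1}}\int_{|y|<\varepsilon}|v(x+y)-v(x)|^3dy\le C\int_{|y|<\varepsilon}\frac{|v(x+y)-v(x)|^p}{|y|^{n+sp}}\,dy.$$
This tends to $0$ in $L^1_{\rm loc}$. Therefore
$$\operatorname{div}\big(v_1A(v)-H(v)e_1\big)=-fv_1.\tag{5}$$

Let $\langle\cdot\rangle$ be the mean over $\mathbb T^{n-1}$, and set
$$\xi:=v-\nabla\bar u,\qquad K(x_1):=\big\langle\xi_1A_1(v)-H(v)+H(\nabla\bar u)\big\rangle .$$
Equation (2) gives $\langle A_1(v)\rangle=A_1(\nabla\bar u)$. By (3), $\bar u\in C^2(a,b)$, so (5) holds also for $\nabla\bar u$. Subtracting the two averaged identities, we get $K'=-f\langle\xi_1\rangle$.

Suppose $t_0<b$. For $x_1$ near $t_0$ the field $\xi$ is uniformly small. Expanding the equality $\langle A_1(v)\rangle=A_1(\nabla\bar u)$ with the help of (4) gives $|\langle\xi_1\rangle|\le C\langle|\xi|^2\rangle$. Moreover,
$$K=\Big\langle\tfrac12(3\bar u'^2-1)\xi_1^2+\tfrac12(1-\bar u'^2)\sum_{j\ge2}\xi_j^2+O(|\xi|^3)\Big\rangle\ge c\langle|\xi|^2\rangle .$$
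Thus $|K'|\le CK$ near $t_0$, and $K(t_0)=0$. Hence $\xi=0$ beyond $t_0$, a contradiction. $\square$

## 3. Construction of stationary points

Until Theorem 7, $n\ge3$ and $H$ is any $C^\infty$ function near a point $v_*\in\mathbb R^n$. Put $A:=\nabla H$ and
$$G:=DA(v_*),\qquad\mathcal N:=\{\xi:G\xi\cdot\xi=0\},\qquad Q(\xi,\xi'):=\tfrac12D^2A(v_*)[\xi,\xi'],\qquad Q(\xi):=Q(\xi,\xi).$$
We assume:

**(N)** $G$ is invertible, $e_1\notin\mathcal N$, the vectors $Q(\xi)$ with $\xi\in\mathcal N$ span $\mathbb R^n$, and $Q(\nu)\cdot\nu\ne0$ for some $\nu\in\mathcal N$.

**Directions.** We may suppose $|\nu|=1$ and $Q(\nu)\cdot\nu>0$. Since $n\ge3$, the projective quadric defined by $\mathcal N$ is a connected analytic manifold. So a homogeneous polynomial which is not identically zero on $\mathcal N$ is nonzero on a dense subset of it.

We can therefore choose, one after another, $\nu_1,\dots,\nu_n\in\mathcal N$ close to $\nu$ such that the vectors $q_i:=Q(\nu_i)$ form a basis and $G\nu_i\cdot\nu_j\ne0$ for $i\ne j$. Choose also an orthonormal basis $\omega_1,\dots,\omega_n$ outside $\mathcal N$, with $\omega_1$ close to $\nu$. Then
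$$q_i\cdot\nu_j>0,\qquad q_i\cdot\omega_1>0\qquad\text{for all }i,j.\tag{6}$$

Put $q:=q_1+\dots+q_n$. For $R=\sum\beta_iq_i$ put $m(R):=\frac1n\sum\beta_i$, and define the convex cones
$$\mathcal C_\theta:=\{R:\ |\beta_i-m(R)|\le\theta\,m(R)\text{ for all }i\}.$$

**States.** A *state* is a pair $z=(v,\sigma)\in\mathbb R^n\times\mathbb R^n$ near $z_*:=(v_*,A(v_*))$. Its *defect* is $R(z):=\sigma-A(v)$. The symbol $o(1)$ denotes a quantity tending uniformly to $0$ as the states involved tend to $z_*$. The symbol $\asymp$ means equality up to bounded positive factors.

For $\omega\ne0$ let $\Lambda(\omega):=\mathbb R\omega\times\omega^\perp$. Since $DR(z_*)(\alpha\omega,\sigma)=\sigma-\alpha G\omega$,
$$DR(z_*):\Lambda(\omega)\to\mathbb R^n\text{ is an isomorphism whenever }\omega\notin\mathcal N.\tag{7}$$
In particular, the implicit function theorem gives, for $R(z)=0$ and small $g\in\mathbb R$, a smooth map $\zeta^0(z,g)\in\Lambda(e_1)$ with
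$$R\big(z+(0,ge_1)+\zeta^0(z,g)\big)=0,\qquad\zeta^0(z,0)=0.\tag{8}$$

**Potentials.** A *potential* is a $C^1$ map $\Phi=(\psi,\Psi)$, with $\psi$ scalar and $\Psi$ an antisymmetric matrix. We write $\mathcal L\Phi:=(\nabla\psi,\operatorname{div}\Psi)$. The second component is divergence free.

A *plane field* is a continuous function $\zeta$ of $\omega\cdot x$ with values in $\Lambda(\omega)$. If $|\omega|=1$ and $\zeta=(\alpha\omega,\sigma)$, then $\zeta=\mathcal L\Pi$, where $\Pi$ is a primitive of $(\alpha,\sigma\otimes\omega-\omega\otimes\sigma)$ in the variable $\omega\cdot x$. To *add $\zeta$ with cut-off $\chi$* means to add
$$\mathcal L(\chi\Pi)=\chi\zeta+O(|\nabla\chi|\,|\Pi|).\tag{9}$$
Cut-offs are smooth and have the natural derivative bounds. Bounds on second derivatives of potentials are understood as local Lipschitz bounds on the first derivatives.

**Scales.** For small $\delta>0$, with $L:=\log(1/\delta)$, set
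$$\kappa_j:=\exp(-L^{1+j/10})\quad(1\le j\le4),\qquad M(\delta):=\exp(L^{3/2}).$$
As $\delta\to0$, each term of the list $\delta,\kappa_1,\kappa_2,\kappa_3,\kappa_4,1/M(\delta)$ becomes smaller than any fixed power of the preceding one. The inequality $(L+l)^{3/2}\le L^{3/2}+L+l+l^2$ gives
$$M(e^{-l}\delta)\le\delta^{-1}M(\delta)\,e^{l+l^2}\qquad(l\ge0).\tag{10}$$

Finally, let $\vartheta(t):=1/\log(e/t)$ for $0<t\le1$, and $\vartheta(0):=0$. This function is continuous and increasing, with $\vartheta(1)=1$ and $\vartheta'(t)\le1/t$. We use it because it vanishes more slowly than any power.

The first lemma removes a constant defect from most of a cube, while multiplying it by at most a fixed factor elsewhere.

**Lemma 3.** *There is $C_1\ge2$, depending only on $H$, $v_*$ and the chosen directions, with the following property. Let $U$ be a closed unit cube with edges parallel to the $\omega_j$. Let $z_0$ be sufficiently close to $z_*$, with $R(z_0)\in\mathcal C_{1/4}$ and $\delta:=m(R(z_0))>0$. Let $g=g(x_1)$ be Lipschitz, with $|g|+|g'|\le\kappa_4^2$ on $U$.*

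*Then there are a potential $\Theta$, compactly supported in the interior of $U$, and a closed null set $\Sigma$ with $\partial U\subset\Sigma\subset U$, such that*
$$z:=z_0+(0,ge_1)+\mathcal L\Theta,\qquad d:=m(R(z)),\qquad\rho:=\operatorname{dist}(\cdot,\Sigma)$$
*satisfy:*

*(a) $|D\Theta|\le C\delta^{1/2}$, $R(z)\in\mathcal C_{1/2}$ and $d\le C_1\delta$;*

*(b) $|D^2\Theta|\le C/\rho$, and $d\ge c\,\delta\,\vartheta(\rho)$ wherever $d>0$;*

*(c) if $d(x)=0$, then on $B(x,\rho(x))$ we have $d=0$ and $z$ depends only on $x_1$;*

*(d) $\int_U\rho^{-t}\le C_t/\kappa_3$ and $\int_{\{d>0\}}\rho^{-t}\le C_t\kappa_1$ for every $t\in(0,1)$.*

*Proof.* **Step 1: splitting $z_0=(v_0,\sigma_0)$.** For small $\alpha>0$, the implicit function theorem gives a vector $\mu\in\nu_i+\mathbb R\,G\nu_i$, close to $\nu_i$ and continuous in $\alpha$, with
$$\int_{-1}^1DA(v_0+t\alpha\mu)\mu\cdot\mu\,dt=0.$$
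The states $z_i^\pm:=(v_0\pm\alpha\mu,A(v_0\pm\alpha\mu))$ have zero defect, and their difference lies in $\Lambda(\mu)$. Their midpoint $z_i$ has first component $v_0$, and $R(z_i)=\alpha^2(q_i+o(1))$.

By (6) we can choose $\alpha=\alpha_i\asymp\delta^{1/2}$ so that $R(z_i)\cdot\omega_1=R(z_0)\cdot\omega_1$. Write $\mu_i$ for the corresponding $\mu$. Since $R(z_0)\in\mathcal C_{1/4}$, we have $R(z_0)=\sum t_iR(z_i)$ with $t_i\ge c$. Taking the scalar product with $\omega_1$ gives $\sum t_i=1$. Hence
$$z_0=\sum t_iz_i,\qquad z_i-z_0\in\Lambda(\omega_1),\qquad|z_i-z_0|\le C\delta.$$

Join $z_i^-$ to $z_i^+$ by the curve
$$Y_i(t):=\big(v_0+t\alpha_i\mu_i,\ A(v_0+t\alpha_i\mu_i)+r_i(t)q\big),\qquad|t|\le1,$$
where
$$r_i(t):=\frac{\big(A(v_0+\alpha_i\mu_i)-A(v_0+t\alpha_i\mu_i)\big)\cdot\mu_i}{q\cdot\mu_i}.$$
Then $Y_i(t)-z_i\in\Lambda(\mu_i)$ and $|Y_i'|\le C\delta^{1/2}$. Also $r_i(\pm1)=0$, and $-r_i''\asymp\delta$ by (6). Thus
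$$R(Y_i(t))=r_i(t)q,\qquad r_i(t)\asymp\delta(1-|t|).\tag{11}$$

**Step 2: two laminations.** Use the coordinates $y_j=\omega_j\cdot x$, translated so that $U=[0,1]^n$. Let $P:=[\kappa_2/\delta,1-\kappa_2/\delta]^n$, and let $P'$ be the cube obtained by moving each face of $P$ outward by $\kappa_2$.

Cut $P$, perpendicularly to $\omega_1$, into $\lfloor1/\kappa_2\rfloor$ equal slices. Cut each slice in the same direction into boxes of *types* $1,\dots,n$, with thicknesses proportional to $t_1,\dots,t_n$. Put $w:=\kappa_3/\delta$. For a box $V$, let $V^k$ be the set of its points at distance at least $kw$ from $\partial V$.

Take the step function of $y_1$ which equals $z_i-z_0$ on the intervals of type $i$, and $0$ elsewhere. In each interval, cut it off smoothly within distance $w$ of the ends. This plane field has a primitive of size $O(\delta\kappa_2+\delta w/\kappa_2)=O(\delta\kappa_2)$. Add it to $z_0$ with a cut-off equal to $1$ on $P$ and supported in $P'$. The result is $z_0+O(\delta)$ everywhere, and equals $z_i$ on $V^1$ when $V$ has type $i$.

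Next define the continuous function
$$h(t):=\operatorname{sgn}(\sin\pi t)\Big[1-\vartheta\big((1-\operatorname{dist}(t,\mathbb Z)/\kappa_4)_+\big)\Big],\qquad h_i(x):=h(\mu_i\cdot x/\kappa_3).$$
It differs from a square wave on a fraction $2\kappa_4$ of each period. So the plane field $Y_i(h_i)-z_i$ has a primitive of size $O(\delta^{1/2}\kappa_3)$ on $U$. In each box $V$ of type $i$, add this field with a cut-off $\chi_V$ equal to $1$ on $V^2$ and supported in $V^1$.

The resulting field $Z_1$ satisfies
$$Z_1=z_0\text{ outside }P',\qquad Z_1=Y_i(h_i)\text{ on }V^2,\qquad|R(Z_1)|\le C\delta\text{ on }U.$$
To check the last bound on $V^1$, note that (9) gives $Z_1=z_i+\chi_V(Y_i(h_i)-z_i)+O(\delta^{3/2})$ there. The segment from $z_i$ to $Y_i(h_i)$ has length $O(\delta^{1/2})$, and the smooth map $R$ is $O(\delta)$ at both ends. Hence $R=O(\delta)$ on the whole segment.

**Step 3: returning the defect to the cone.** On the $y_j$-axis, remove from the projection of $P'$ the projections of all the $V^2$. Let $I_j$ be the closure of what remains. Since $\bigcup V^2$ is a product set, each point of $P'\setminus\bigcup V^2$ has $y_j\in I_j$ for some $j$. Put
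$$\chi_j(y_j):=\vartheta\big((1-\operatorname{dist}(y_j,I_j)/w)_+\big).$$
The support of $\chi_j$ has length $O(\kappa_2)$. In $P$, the common zero set of the $\chi_j$ is $\bigcup V^3$.

By (7), choose $\zeta_j\in\Lambda(\omega_j)$ with $DR(z_*)\zeta_j=q$. Add the $n$ plane fields $C_0\delta\chi_j\zeta_j$ with a cut-off $\chi$ equal to $1$ on $P'$ and compactly supported in the interior of $U$. Here $C_0$ is a large constant. The primitives are $O(\delta\kappa_2)$ and $|\nabla\chi|\le C\delta/\kappa_2$. So the new field $Z_2$ satisfies
$$R(Z_2)=R(Z_1)+C_0\delta\chi\sum_j\chi_j\,(q+o(1))+O(\delta^2)\mathbf 1_{U\setminus P'}.$$

It follows that $R(Z_2)\in\mathcal C_{1/3}$ everywhere:

- Outside $P'$, use $R(Z_1)=R(z_0)\in\mathcal C_{1/4}$.
- On $P'\setminus\bigcup V^2$, we have $\sum\chi_j\ge1$. Fix $C_0$ so large that the second term dominates the first.
- On $V^2$, use (11).

The same three cases give
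$$m(R(Z_2))\asymp\delta\ \text{ outside }\textstyle\bigcup V^2,\qquad m(R(Z_2))\asymp\delta\big(1-|h_i|+\sum_j\chi_j\big)\ \text{ on }V^2.\tag{12}$$

**Step 4: the load.** Add $(0,ge_1)$ to $Z_2$. In each box $V$ of type $i$, and for both signs, add also the plane field $\zeta^0(z_i^\pm,g(x_1))$ with cut-off $\chi_V\,\tilde\chi(\pm h_i)$. Here $\tilde\chi$ is smooth, vanishes on $(-\infty,1/4]$ and equals $1$ on $[1/2,\infty)$. These cut-offs have gradients $O(1/(\kappa_3\kappa_4))$, and the primitives are $O(\kappa_4^2)$.

This defines $\Theta$ and $z$, and $z-Z_2=O(\kappa_4/\kappa_3)=O(\delta^2)$. By (12), such a change is negligible except on the sets $V^2\cap\{\pm h_i\ge1/2\}$. On such a set,
$$z=Z_2+\epsilon,\qquad\epsilon:=(0,ge_1)+\zeta^0(z_i^\pm,g),$$
and $R(z_i^\pm+\epsilon)=R(z_i^\pm)=0$ by (8). Therefore
$$|R(z)-R(Z_2)|\le C|\epsilon|\,|Z_2-z_i^\pm|\le C\kappa_4^2\,\delta^{-1/2}\,m(R(Z_2)).$$
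So $R(z)\in\mathcal C_{1/2}$ on $U$, and (12) holds for $d$. This proves (a). The zero set of $d$ is the union of the sets $V^3\cap\{h_i=\pm1\}$, on which $z=z_i^\pm+\epsilon(x_1)$.

**Step 5: the set $\Sigma$.** Let $\Sigma$ consist of two families:

- the intersections with $U$ of the hyperplanes $\{y_j=\text{const}\}$ which contain a face of $U$, of $P'$ or of some $V^k$ $(0\le k\le3)$, or which bound the support of $\chi_j$;
- the intersections with $P$ of the hyperplanes on which $\operatorname{dist}(\mu_i\cdot x/\kappa_3,\mathbb Z)\in\{0,\kappa_4\}$ for some $i$.

Since $\partial P\subset\Sigma$, only the first family affects $\rho$ outside $P$. Inside $P$, $\rho$ is the distance to the union of all the full hyperplanes.

The boundary of $\{d=0\}$ lies in $\Sigma$, which gives (c). Each cut-off varies only at points whose distance to $\Sigma$ is at most a constant times its transition width. Also, $\vartheta'(t)\le1/t$ gives $|\nabla\chi_j|\le C/\rho$, and $|\nabla h_i|\le C/\rho$ in $P$. With the stated bounds on the primitives, this yields $|D^2\Theta|\le C/\rho$. Each of the quantities $1-|h_i|$ and $\chi_j$ in (12) is either $0$ or at least $\vartheta(\rho)$. This proves (b).

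For (d), consider a cube of side $r$ whose triple meets a bounded number of the relevant hyperplanes. It contributes at most $C_tr^{n-t}$ to $\int\rho^{-t}$. Covering $U$ with cubes of side $\kappa_3$ gives the first bound.

The set $\{d>0\}$ lies in the union of the three sets below, which we cover as indicated.

| set | side of the cubes | total volume of the cubes |
|---|---|---|
| $U\setminus P$ | $\kappa_2$ | $O(\kappa_2/\delta)$ |
| $P\setminus\bigcup V^3$ | $\kappa_3$ | $O(w/\kappa_2)$ |
| $P\cap\bigcup_i\{h_i\ne\pm1\}$ | $\kappa_3\kappa_4$ | $O(\kappa_4)$ |

Hence
$$\int_{\{d>0\}}\rho^{-t}\le C_t\Big(\frac{\kappa_2^{1-t}}{\delta}+\frac{\kappa_3^{1-t}}{\delta\kappa_2}+\frac{\kappa_4^{1-t}}{\kappa_3^{t}}\Big)\le C_t\kappa_1.\qquad\square$$

We now set up the iteration. Let $X:=\mathbb R\times\mathbb T^{n-1}$, and let $F:\mathbb R\to\mathbb R$ be Lipschitz. From here on, constants and smallness conditions may depend on a bound for its Lipschitz constant. To a potential $\Phi$ on $X$ we associate
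$$z:=z_*+(0,F(x_1)e_1)+\mathcal L\Phi,\qquad d:=m(R(z)),\qquad\Delta:=\{d>0\}.\tag{13}$$
We call $\Phi$ *admissible* if $R(z)\in\mathcal C_{1/2}$ everywhere and $\Delta$ is bounded.

For $x\in\Delta$, let $\ell(x)$ be the supremum of the radii $r$ for which $B=B(x,r)$ satisfies
$$B\subset\Delta,\qquad\operatorname{osc}_BD\Phi\le\inf_Bd^2,\qquad r\le\inf_B1/M(d).$$
Put $\ell:=0$ outside $\Delta$. These conditions pass to smaller balls contained in $B$, so $\ell$ is $1$-Lipschitz. It is positive on $\Delta$.

On $B(x,\ell(x))$ we have $z=z(x)+O(d(x)^2)$. Hence $d$, $M(d)$ and $\ell$ are constant up to bounded factors on $B(x,\ell(x)/2)$. The quantity to be decreased is
$$\mathcal E_s(\Phi):=\int_\Delta\ell^{-s}M(d),\qquad0<s<1.$$

The *Whitney cubes* of $\ell$ are the maximal dyadic cubes $E$ with $20\operatorname{diam}E\le\inf_E\ell$. They cover $\Delta$, and $\ell\asymp\operatorname{diam}E$ on the doubled cube $2E$. Each doubled cube meets a bounded number of others.

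The second lemma reduces the defect at every point of $\Delta$.

**Lemma 4.** *Let $0<\theta\le1/4$ and $\eta>0$. If $\Phi$ is admissible and $\|z-z_*\|_\infty$ is sufficiently small, there is a smooth potential $\Theta$ on $\Delta$ such that*
$$|R(z+\mathcal L\Theta)-\theta d\,q|\le\eta d,\qquad|\Theta|\le Cd^{1/2}\ell,\qquad|D\Theta|\le Cd^{1/2},\qquad|D^2\Theta|\le\frac{C}{d^2\ell}.$$
*The constant $C$ and the required smallness depend on $\theta$ and $\eta$, but not on $\Phi$.*

*Proof.* Let $\eta'>0$ be small. By Weyl's estimate [16], there is $N$ such that
$$\Big|\sum_{k=k_0+1}^{k_0+N}\cos\big(2k^3+P(k)\big)\Big|\le\eta'N\tag{14}$$
for every integer $k_0$ and every real polynomial $P$ of degree at most $2$. The bound is uniform because two applications of van der Corput's inequality leave geometric sums with ratios $e^{12i\,jj'}\ne1$, where $j,j'$ are positive integers. These ratios do not involve $P$ or $k_0$.

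For each $i$ choose $\nu_i'\in\mathcal N$ with $G\nu_i\cdot\nu_i'\ne0$. Since $n\ge3$, there is $\nu_i''\notin\mathcal N$ which is $G$-orthogonal to both $\nu_i$ and $\nu_i'$. After rescaling $\nu_i'$, the parabola
$$\xi_i(t):=\nu_i+t\nu_i''+t^2\nu_i'$$
lies in $\mathcal N$, and $G\xi_i(t)\cdot\xi_i(t')=(t-t')^2G\nu_i\cdot\nu_i'$.

Colour the Whitney cubes with colours $0,\dots,J-1$, where $J=J(n)$, so that distinct cubes whose doubles meet have different colours. Put $\xi_{ik}:=\xi_i(k\tau)$ for $1\le k\le JN$. Fix $\tau>0$ so small that
$$|Q(\xi_{ik})-q_i|\le\eta',\qquad G\xi_{ik}\cdot\xi_{i'k'}\ne0\quad\text{for }(i,k)\ne(i',k').\tag{15}$$

Take smooth functions $\pi_E$ supported in $2E$ with $\sum\pi_E^2=1$ on $\Delta$. Let $x_E$ be the centre of $E$, and let $d_E$, $G_E$ be the values of $d$, $DA(v)$ at $x_E$. Write
$$R(z(x_E))-\theta d_Eq=\sum_i\beta_{Ei}q_i,\qquad d_E/4\le\beta_{Ei}\le3d_E/2.$$
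The matrix $T_E:=(G^{-1}G_E)^{-1/2}=I+o(1)$ satisfies $T_E^{\mathsf T}G_ET_E=G$.

Consider the indices $\iota=(E,i,k)$ with $jN<k\le(j+1)N$, where $j$ is the colour of $E$. Set
$$\xi_\iota:=T_E\xi_{ik},\qquad\lambda_E:=\frac1{d_E^2\operatorname{diam}E},$$
$$\phi_\iota:=k^3+\lambda_E\,\xi_\iota\cdot(x-x_E),\qquad b_\iota:=\pi_E\sqrt{2\beta_{Ei}/N}.$$
Since $G_E\xi_\iota\cdot\xi_\iota=0$, the field $(\xi_\iota,G_E\xi_\iota)\cos\phi_\iota$ is a plane field. Add it with cut-off $b_\iota$, using the primitive of mean zero.

The errors in (9) are $O(d^2)$, and $G_E=DA(v)+O(d^2)$ on $2E$. By Taylor's formula, the defect becomes
$$R(z)-\sum_{\iota,\iota'}b_\iota b_{\iota'}Q(\xi_\iota,\xi_{\iota'})\cos\phi_\iota\cos\phi_{\iota'}+o(1)d.\tag{16}$$

For fixed $x$, $E$ and $i$, the function $\phi_\iota-k^3$ is a quadratic polynomial in $k$. By (14) and (15), the terms of the sum with $\iota=\iota'$ therefore add up to
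$$\sum_E\pi_E^2\sum_i\beta_{Ei}q_i+O(\eta'd)+o(1)d=R(z)-\theta d\,q+O(\eta'd)+o(1)d.$$
The constant in $O(\eta'd)$ does not depend on $N$.

Each unordered pair $\iota\ne\iota'$ with overlapping supports contributes the two terms $b_\iota b_{\iota'}Q(\xi_\iota,\xi_{\iota'})\cos(\phi_\iota\pm\phi_{\iota'})$. Their wave vectors $\omega=\lambda_E\xi_\iota\pm\lambda_{E'}\xi_{\iota'}$ satisfy
$$G\omega\cdot\omega=\lambda_E\lambda_{E'}\big(\pm2G\xi_{ik}\cdot\xi_{i'k'}+o(1)\big),$$
because $\lambda_E\asymp\lambda_{E'}$. The colouring ensures that $(i,k)\ne(i',k')$. So, by (15), $|\omega|\asymp\lambda_E$ and $\omega/|\omega|$ stays away from $\mathcal N$.

By (7) there is a uniformly bounded $\zeta\in\Lambda(\omega)$ with $DR(z_*)\zeta=Q(\xi_\iota,\xi_{\iota'})$. Add $\zeta\cos(\phi_\iota\pm\phi_{\iota'})$ with cut-off $b_\iota b_{\iota'}$. These corrections have size $O(d)$, and they cancel the off-diagonal terms of (16) up to $o(1)d$.

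The first estimate follows by choosing first $\eta'$ and then $\|z-z_*\|_\infty$ small. The others follow from $b_\iota\le Cd^{1/2}$ and $\lambda_E\asymp1/(d^2\ell)$. $\square$

Call a point *regular* for $\Phi$ if it has a neighbourhood on which $d=0$ and $z$ depends only on $x_1$. Let $\Gamma(\Phi)$ be the closed set of the remaining points.

**Lemma 5.** *If $\Phi$ is admissible and $\|z-z_*\|_\infty$ is sufficiently small, there is an admissible $\Phi'$, with associated $z',d',\Delta',\ell'$, such that on $X$*
$$d'\le d/2,\qquad|\Phi'-\Phi|\le Cd^{1/2}\ell,\qquad|D\Phi'-D\Phi|\le Cd^{1/2}.\tag{17}$$
*Moreover, for every $s\in(0,1)$,*
$$\mathcal E_s(\Phi')\le C_s\|d\|_\infty\,\mathcal E_s(\Phi),\qquad\int_{\Delta\setminus\Delta'}\operatorname{dist}(x,\Gamma(\Phi'))^{-s}dx\le C_s\,\mathcal E_s(\Phi).\tag{18}$$

*Proof.* **Step 1: reduction.** Apply Lemma 4 with $\theta:=1/(4C_1)$ and with $\eta$ a small multiple of $\theta$. Put $\Phi_1:=\Phi+\Theta$ on $\Delta$. Any potential whose derivative is within $O(d^2)$ of $D\Phi_1$ then has a defect $R$ with
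$$R\in\mathcal C_{1/4},\qquad\theta d/2\le m(R)\le2\theta d.\tag{19}$$

**Step 2: interpolation.** The function $\ell_1(x):=\inf_y\big(d(y)^4\ell(y)+|x-y|\big)$ is $1$-Lipschitz, and $\ell_1\asymp d^4\ell$. Touching Whitney cubes of $\ell_1$ have sides in ratio at most $2$. Triangulate them compatibly, by coning from the centres of the minimal faces in order of increasing dimension. This gives a locally finite triangulation of $\Delta$. Its simplices $S$ have finitely many shapes, and their diameters satisfy $l_S\asymp d^4\ell$.

The oscillation of $D\Phi_1$ at scale $l_S$ is $O(d^2)$. So the piecewise affine interpolant $\Phi_2$ of $\Phi_1$ satisfies $|D\Phi_2-D\Phi_1|\le Cd^2$. For each $S$, let $z_S$ be the field (13) of $\Phi_2$ at the barycentre. Put $\delta:=m(R(z_S))$, and let the $\kappa_j$ correspond to this $\delta$. On $S$ we have $\delta\asymp d$.

Mollify $\Phi_2$ with an even kernel on each doubled Whitney cube of $\ell_1$, and glue the results with a partition of unity. If the radii of mollification are small enough, we obtain a smooth $\Phi_3$ on $\Delta$ such that, in each $S$,
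$$|D\Phi_3-D\Phi_1|\le Cd^2,\qquad|D^2\Phi_3|\le C/\operatorname{dist}(\cdot,\partial S),$$
and $\Phi_3=\Phi_2$ at distance at least $\kappa_1l_S$ from $\partial S$. Indeed, mollification with radius $r$ changes $\Phi_2$ only within distance $r$ of the faces. The change is $O(d^2r)$, and inside $S$ its first and second derivatives are $O(d^2)$ and $O(d^2/r)$.

**Step 3: removal.** For each $S$, tile space with cubes of side $\kappa_1l_S$ and edges parallel to the $\omega_j$. Consider the tiles contained in $S$ at distance at least $\kappa_1l_S$ from $\partial S$. On each of them the field of $\Phi_3$ is $z_S+(0,ge_1)$, where $g$ is $F$ minus its value at the barycentre of $S$. After the tile is rescaled to unit size,
$$|g|+|g'|\le Cl_S\le C/M(d)\le\kappa_4^2.$$
In view of (19), Lemma 3 applies. Add its potential, rescaled to the tile.

This defines $\Phi'$ on $\Delta$, and we put $\Phi':=\Phi$ elsewhere. The bounds (17) hold, since $d'\le2\theta C_1d=d/2$. They show that $\Phi'$ is $C^1$ across $\partial\Delta$, because $d$ vanishes there and $\ell\le\operatorname{dist}(\cdot,X\setminus\Delta)$. Thus $\Phi'$ is admissible.

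**Step 4: proof of (18).** In $S$, let $\rho$ be the distance to the union of $\partial S$, the faces of the tiles, and the rescaled sets $\Sigma$. Put $\tilde\rho:=\rho/l_S$. The unused tiles meeting $S$ have total volume $O(\kappa_1|S|)$. With Lemma 3(d), this gives
$$\int_{S\cap\Delta'}\tilde\rho^{\,-t}\le C_t\kappa_1^{1-t}|S|,\qquad\int_S\tilde\rho^{\,-t}\le\frac{C_t|S|}{\kappa_1\kappa_3}\qquad(0<t<1).\tag{20}$$

On $S\cap\Delta'$ we have $|D^2\Phi'|\le C/\rho$ and $d'\ge c\,d\,\vartheta(\tilde\rho)$. The first bound and the definition of $\ell'$ imply
$$\ell'\ge c\min\{d'^2\rho,\ 1/M(d'/2)\}.\tag{21}$$
The second bound and (10) imply, for every $\varepsilon>0$,
$$1/d'\le C_\varepsilon d^{-1}\tilde\rho^{\,-\varepsilon},\qquad M(d'/2)\le C_\varepsilon d^{-1}M(d)\,\tilde\rho^{\,-\varepsilon}.$$
Recall that $M(d)\le1/\ell$ and $l_S\asymp d^4\ell$. With $t:=(1+s)/2$, we obtain
$$\ell'^{-s}M(d')\le C_s\,d^{-7}\,\ell^{-s}M(d)\,\tilde\rho^{\,-t}.$$
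Integrate over $S\cap\Delta'$, use (20) and $\delta^{-7}\kappa_1^{1-t}\le C_s\delta$, and sum over $S$. This proves the first inequality in (18).

On $S\setminus\Delta'$, Lemma 3(c) gives $\operatorname{dist}(x,\Gamma(\Phi'))\ge\rho(x)$. By (20),
$$\int_S\rho^{-s}\le\frac{C_s}{\delta^4\kappa_1\kappa_3}\int_S\ell^{-s}\le C_s\int_S\ell^{-s}M(d).$$
Summing over $S$ proves the second inequality. $\square$

**Proposition 6.** *Let $n\ge3$ and assume (N). Let $F$ be Lipschitz near $0$, with $F(0)=0$. Let $\bar v(x_1)\in v_*+\mathbb Re_1$ be the continuous local solution of*
$$A_1(\bar v)=A_1(v_*)+F,\qquad\bar v(0)=v_*.$$
*Fix a sufficiently small $r_0>0$. Then for all small $\varepsilon>0$ there are $C^1$ functions $\psi^\varepsilon$ on $(-2r_0,2r_0)\times\mathbb T^{n-1}$ such that the fields $v^\varepsilon:=v_*+\nabla\psi^\varepsilon$ have the following properties.*

*(a) $\operatorname{div}A(v^\varepsilon)=F'(x_1)$, and $v^\varepsilon=\bar v$ for $|x_1|\ge r_0$.*

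*(b) They are pairwise distinct, and $0<\|v^\varepsilon-\bar v\|_\infty\le C\varepsilon^{1/2}$.*

*(c) Outside a compact set $\Gamma$ of Hausdorff and Minkowski dimension $n-1$, $v^\varepsilon$ is locally a Lipschitz function of $x_1$ alone. If $F=0$, it is locally constant there.*

*(d) $v^\varepsilon\in W^{s,p}$ for all $s\in(0,1)$ and $p\ge1$ with $sp<1$.*

*Proof.* Continue $F$ by constants outside $[-2r_0,2r_0]$. By (8),
$$\bar z:=(\bar v,A(\bar v))=z_*+(0,Fe_1)+\zeta^0(z_*,F).$$
This field is uniformly close to $z_*$ when $r_0$ is small.

Choose $\zeta\in\Lambda(e_1)$ with $DR(z_*)\zeta=q$, and put $\rho:=(r_0-|x_1|)_+$. The field
$$z^0:=\bar z+\varepsilon\,\vartheta(\rho)\,\zeta$$
has the form (13) for some potential $\Phi^0(x_1)$, and $R(z^0)=\varepsilon\vartheta(\rho)(q+o(1))$. So $\Phi^0$ is admissible, with $\Delta^0=\{|x_1|<r_0\}$. On this set $|D^2\Phi^0|\le C/\rho$, so the analogue of (21) holds. Together with (10), it gives $\mathcal E_s(\Phi^0)<\infty$ for every $s<1$.

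Apply Lemma 5 repeatedly, obtaining $\Phi^k$ with $\|d^k\|_\infty\le C\varepsilon2^{-k}$. By (17), the total change of the field is at most $C\varepsilon^{1/2}$. So the lemma remains applicable if $\varepsilon$ is small.

The potentials converge in $C^1$ to some $\Phi$, equal to $\Phi^0$ outside $\Delta^0$. Its field $z$ has zero defect, so $z=(v^\varepsilon,A(v^\varepsilon))$. This gives (a) and the upper bound in (b). Since $\Phi-\Phi^0$ has compact support,
$$\int_X(z-\bar z)=\varepsilon\,\zeta\int_X\vartheta(\rho).$$
This integral is nonzero and determines $\varepsilon$, which proves the rest of (b).

By (18), $\mathcal E_s(\Phi^{k+1})\le C_s2^{-k}\mathcal E_s(\Phi^k)$. Hence $\sum_k\mathcal E_s(\Phi^k)<\infty$ for every $s<1$, and in particular $|\Delta^k|\to0$. Put $\Gamma:=\bigcap_k\Gamma(\Phi^k)\subset\overline{\Delta^0}$. Near a regular point the field is never changed again. Summing the second inequality in (18) gives $\int_{\Delta^0}\operatorname{dist}(x,\Gamma)^{-s}dx<\infty$. Therefore
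$$|\{x:\operatorname{dist}(x,\Gamma)\le r\}|\le C_sr^s\qquad(0<r<1,\ 0<s<1).\tag{22}$$
So the upper Minkowski dimension of $\Gamma$ is at most $n-1$.

Outside $\Gamma$, $v^\varepsilon$ depends locally only on $x_1$. Hence $v_2^\varepsilon,\dots,v_n^\varepsilon$ and $A_1(v^\varepsilon)-F$ are locally constant there. Since $e_1\notin\mathcal N$, it follows that $|Dv^\varepsilon|\le C\|F'\|_\infty$ outside $\Gamma$. It also follows that $v^\varepsilon=\bar v$ on every line parallel to $e_1$ which misses $\Gamma$. As $v^\varepsilon\ne\bar v$, the projection of $\Gamma$ on $\mathbb T^{n-1}$ has nonempty interior. This proves (c).

Finally, $|v^\varepsilon(x+y)-v^\varepsilon(x)|\le C|y|$ whenever $\operatorname{dist}(x,\Gamma)>|y|$. With (22) we get
$$\int_X|v^\varepsilon(x+y)-v^\varepsilon(x)|^pdx\le C_{t,p}|y|^t\qquad(|y|<1)$$
for every $t<1$. Taking $t>sp$ proves (d). $\square$

We return to the double-well integrand and collect the results.

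**Theorem 7.** *Let $n\ge3$ and $f\in C[a,b]$. Let $\bar u=\bar u(x_1)$ be a stationary point of $I$ satisfying (3). For $0<s<1$ and $1\le p\le3$, the following are equivalent.*

*(i) $\mathcal S(\bar u)$ has a nontrivial element with gradient in $W^{s,p}_{\rm loc}(\Omega)$.*

*(ii) Every neighbourhood of $\bar u$ in $C^1(\overline\Omega)$ contains a continuum of such elements, with pairwise distinct gradients.*

*(iii) $\frac13<\bar u'^2<1$ on $(a,b)$, and $sp<1$.*

*When these hold, the elements in (ii) can be chosen so that each gradient belongs to all the spaces $W^{s',p'}_{\rm loc}$ with $s'>0$, $p'\ge1$ and $s'p'<1$. If also $f=0$, each of them is locally affine outside a compact set of dimension $n-1$.*

*Proof.* Clearly (ii) implies (i). By (3) and continuity, $\bar u'^2$ stays in one of the three ranges treated in Section 2. So Propositions 1 and 2 show that (i) implies (iii).

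Assume (iii). Translate so that $0\in(a,b)$, and put $v_*:=\bar u'(0)e_1$. By (4), $G$ is invertible, $e_1\notin\mathcal N$, and $\mathcal N$ is a circular cone about the $x_1$-axis. Writing $\xi=(\xi_1,\xi')$, we have
$$Q(\xi)=|\xi|^2v_*+2(v_*\cdot\xi)\xi=\bar u'(0)\big(|\xi|^2+2\xi_1^2,\ 2\xi_1\xi'\big).$$
For $\xi\in\mathcal N\setminus\{0\}$ these vectors span $\mathbb R^n$, and $Q(\xi)\cdot\xi=3\bar u'(0)\xi_1|\xi|^2\ne0$. Thus (N) holds.

Apply Proposition 6 with $F(x_1):=-\int_0^{x_1}f$, so that $\bar v=\nabla\bar u$. On each side of $\{|x_1|\le r_0\}$, continue $\bar u'(0)x_1+\psi^\varepsilon$ by $\bar u$ plus a constant. Normalize the result to equal $\bar u$ near $x_1=a$. These functions give (ii) and the final assertions. $\square$

## 4. Discussion of the three solutions of Gao and Lu

Let $f$ satisfy the assumptions of [7]. The flux of each $\bar u_j$ vanishes at $a$ and $b$. So every element of $\mathcal S(\bar u_j)$ is stationary with respect to all variations in $C^1(\overline\Omega)$.

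By (1) and Proposition 1, $\mathcal S(\bar u_1)$ and $\mathcal S(\bar u_3)$ contain only trivial elements.

Zălinescu's uniqueness result also survives without symmetry, if his constraint is read as $\nabla u=0$ on $\partial\Omega$. Given such a stationary point, continue $u$ and $\bar u_3$ by constants, and $f$ by zero, outside $[a,b]$. Proposition 1 on the larger slab shows that $u-\bar u_3$ is constant.

The solution $\bar u_2$ does not satisfy that constraint, as [17] points out, but it satisfies the natural boundary condition. In one dimension it is isolated, modulo constants, among the stationary points with this boundary condition. For $n\ge3$, Theorem 7 shows that it is a $C^1$ limit of other stationary points with the same gradient near the boundary. So there is a real difference between one and higher dimensions on this branch. It is invisible in the radial setting of [9], where the equation reduces to one variable.

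None of the new stationary points satisfies the conservation law (5), since the proof of Proposition 2 would otherwise make it trivial. Thus the range $sp\ge1$ is also exactly the range, for $1\le p\le3$ and $0<s<1$, in which (5) follows from (2) for continuous gradients in $W^{s,p}_{\rm loc}$.

## 5. Discussion of related results

**Potential flow.** Steady irrotational flow of a polytropic gas with exponent $\gamma>1$ is governed, after normalization, by (2) with $f=0$ and
$$A(v)=-(1-|v|^2)^kv,\qquad k=1/(\gamma-1).$$
The double well corresponds to $\gamma=2$. Let $v_*$ be parallel to $e_1$ and supersonic, that is, $1/(2k+1)<|v_*|^2<1$. Then $G$ is diagonal with signs $(+,-,\dots,-)$. A unit vector $\xi$ lies in $\mathcal N$ exactly when $2k(v_*\cdot\xi)^2=1-|v_*|^2$, and for such $\xi$,
$$Q(\xi)=(1-|v_*|^2)^{k-1}\big(v_*+2k(v_*\cdot\xi)\xi\big).$$
Hence (N) holds. The proof of Proposition 2 also applies, since it uses only the diagonal form and the signs in (4).

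Therefore, for $n\ge3$, $1\le p\le3$ and $0<s<1$, a uniform supersonic stream has a unique downstream continuation among continuous, transversally periodic potential flows with $|v|<1$ and $v\in W^{s,p}_{\rm loc}$ if and only if $sp\ge1$.

**Continuous solutions.** Chen, Vasseur and Yu [2] obtained non-unique continuous solutions of certain $2\times2$ systems in one space dimension. They use second-order correctors, as we do for the off-diagonal terms of (16), and assume that the resonant self-interaction is small. In Lemma 4 that interaction is instead averaged out by (14), which uses $n\ge3$.

Mao and Qu constructed non-unique solutions in elastodynamics under a null condition [10]. They also reached the Hölder exponent $1/3$ from below for the compressible Euler equations [11]. The latter construction is built from Mikado flows, which carry vorticity and are not available for (2).

**Sobolev regularity.** Rüland, Zillinger and Zwicknagl [15] solved multi-well inclusions with gradients in $W^{s,p}$ for $sp<\theta_0$, with some $\theta_0\in(0,1)$. As they note, the origami maps of Dacorogna, Marcellini and Paolini [4] reach all $sp<1$ for particular orthogonal inclusions. In both cases the gradients are discontinuous.

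For the incompressible Euler equations, Novack and Vicol [14] reached the exponent $1/3$ from below on the $L^3$ scale. The idea of confining the error to a shrinking set, so that the limit has a small singular set, appears in [1]. We know of no earlier construction for a scalar Euler–Lagrange equation which gives a continuous gradient together with the full range $sp<1$.

**What is not decided.** We do not treat existence for $n=2$, or loads depending on several variables. For $p>3$ on the middle branch, our results give non-uniqueness when $s<1/p$. They give uniqueness when $s>1/3$, because then $W^{s,p}_{\rm loc}\subset W^{1/3,3}_{\rm loc}$. We do not know the threshold between these values, nor the threshold in Hölder spaces.
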